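# Natural compositions, symmetries and divergence operators with arbitrary monotone laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that symmetry can replace most of the qualification conditions in the calculus of monotone operators on reflexive spaces. Suppose that a compact group acts with finite multiplicities and that a relative interior condition holds in the finite dimensional space of fixed vectors. Then the natural, fuzzy and variational sums of two equivariant maximal monotone operators coincide, are maximal monotone, and do not depend on the duality mapping. The same holds for compositions with continuous equivariant linear maps.

We then study $-\operatorname{div}a(\nabla u)$, where $a$ is a maximal monotone graph, independent of $x$, subject only to $0\in\operatorname{int}\mathrm D(a)$. No growth condition, coercivity or potential is assumed. We treat periodic systems, and scalar equations with homogeneous Dirichlet condition in a bounded $C^1$ or convex domain. In both cases, all Lipschitz strongly monotone approximations of $a$ lead to the same maximal monotone operator in $L^2$, which we characterize intrinsically.

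Key words: compact group, kinetic solution, monotone operator, natural composition, Nemytskii operator, variational sum.

Mathematics Subject Classification: 47H05, 35J62, 35K59

**Résumé :** Sous l'action d'un groupe compact à multiplicités finies, et sous une condition de qualification portant sur les seuls vecteurs fixes, les sommes naturelle, floue et variationnelle de deux opérateurs maximaux monotones équivariants d'un espace réflexif coïncident et sont maximales. À tout graphe maximal monotone $a$ dont le domaine est un voisinage de $0$, nous associons une réalisation maximale monotone canonique de $-\operatorname{div}a(\nabla u)$, pour les systèmes périodiques et pour le problème de Dirichlet scalaire homogène dans un ouvert borné convexe ou de classe $C^1$.

## 1 Introduction

Sums and linear compositions preserve maximal monotonicity only under qualification conditions [26], which differential operators often violate. Attouch, Baillon and Théra [2] therefore proposed the variational sum, a limit of sums of Yosida regularizations. It was extended to reflexive spaces in [25] and to compositions in [22]. The resulting operators extend the pointwise ones [13]. They are known to be maximal for subdifferentials, and when the closure of the pointwise operator is maximal.

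Penot [23] introduced the natural and fuzzy operations, which involve no regularization. He raised two questions. Are these operations monotone? Do the variational operations depend on the chosen regularization? He settled both when the natural closure of the pointwise operator is maximal monotone, and pointed to elliptic and Nemytskii operators as the case to be studied next.

We answer both questions for operators which commute with a compact group acting with finite multiplicities (Theorem 4 and Corollary 5). A qualification condition is needed only in the finite dimensional space of fixed vectors, and none is needed when this space is trivial. Under these assumptions the natural sum is maximal monotone and is the limit of all generalized Yosida regularizations.

Our main purpose is the equation

$$u-\operatorname{div}\tau=f,\qquad \tau\in a(\nabla u),\tag{1}$$

where $a$ is any maximal monotone graph with $0\in\operatorname{int}\mathrm D(a)$. We prove that *the solutions obtained from Lipschitz strongly monotone approximations of $a$ converge in $L^2$, to a limit which does not depend on the approximations*. We also characterize the limit without reference to approximations. This is done in two settings:

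- on the torus, for systems, with any constant coefficient operator in place of the gradient (Theorem 8);
- for scalar equations with homogeneous Dirichlet condition, in bounded Lipschitz domains without re-entrant points, in particular in $C^1$ or convex domains (Theorem 11).

Well-posedness of the associated evolution equations follows. The graph $a$ may be multivalued or degenerate, may constrain the gradient, and may be dominated by its non-potential part.

The theories of (1) that we know of impose more structure. One group of results controls $\xi\cdot\zeta$, for $\zeta\in a(\xi)$, by a convex function of $\xi$ and its conjugate at $\zeta$: see [7] for power growth and [17], [27], [9] for Orlicz and Musielak–Orlicz growth. Another group assumes that $a$ is a subdifferential [1], [18], [21], or has an asymptotically radial structure [3]. Several of these works allow a dependence on $x$, or boundary value problems for systems, which we do not. For convex integrals, independence of the approximation is a form of absence of the Lavrentiev phenomenon. Such absence is known for autonomous scalar problems under mild conditions [5], and fails for integrands depending on $x$ [29]. Our theorems are counterparts of this fact in the absence of a functional.

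In sections 2 to 4 we average the monotonicity inequality over the group. The resulting formulation is in the spirit of Fitzpatrick [12] and Ghoussoub [14]. A boundary destroys the symmetry, and section 5 needs another argument. We use Kruzhkov's doubling of variables [19] (see [8] for second order equations), measure-valued solutions [10], and a formulation modelled on the kinetic one of [20]. Comparing a solution with its translates is a classical device. The new point is a balance of boundary fluxes, which shows that the minimum of finitely many well chosen translates is almost a subsolution, uniformly in the approximation. Section 6 relates our solutions to weak solutions and tests the assumptions on examples.

## 2 The relaxed composition of an operator

Let $X,Y$ be real reflexive Banach spaces, let $A$ be a closed, densely defined linear operator from $X$ to $Y$, and let $M:Y\rightrightarrows Y^*$ be maximal monotone. Operators are identified with their graphs. We denote by $S^0$ the set of pairs monotonically related to every element of $S$. Thus $S$ is maximal monotone iff $S=S^0$.

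Following [23], $(x,x^*)$ belongs to the *natural composition* $(A^TMA)_{nat}$ if there are nets $x_i\in\mathrm D(A)$ and $(y_i,y_i^*)\in M$, with $y_i^*\in \mathrm D(A^T)$, such that

$$x_i\rightharpoonup x,\quad A^Ty_i^*\rightharpoonup x^*,\quad \|y_i-Ax_i\|\to0,$$

and both $\langle y_i^*,y_i\rangle$ and $\langle y_i^*,Ax_i\rangle$ tend to $\langle x^*,x\rangle$. The *fuzzy composition* $(A^TMA)_{fuz}$ is obtained by requiring sequences, strong convergence, and $\|y_i^*\|\,\|y_i-Ax_i\|\to0$. It is convenient to work with a larger operator.

**Definition 1** *A triple $(x,x^*,\ell)\in X\times X^*\times\mathbb R$ is attainable if there are nets $x_i\in\mathrm D(A)$, $z_i^*\in\mathrm D(A^T)$, $(y_i,y_i^*)\in M$ such that*

$$x_i\rightharpoonup x,\quad A^Tz_i^*\rightharpoonup x^*,\quad y_i-Ax_i\rightharpoonup0,\quad y_i^*-z_i^*\rightharpoonup0,\quad \limsup_i\langle y_i^*,y_i\rangle\le\ell .$$

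*The relaxed composition $(A^TMA)_{rel}$ is the set of $(x,x^*)$ such that $(x,x^*,\langle x^*,x\rangle)$ is attainable.*

Clearly

$$A^TMA\subset(A^TMA)_{fuz}\subset(A^TMA)_{nat}\subset(A^TMA)_{rel}.\tag{2}$$

Endow $X$ and $Y$ with any equivalent strictly convex norms having strictly convex dual norms. Let $J_X$ be the normalized duality mapping of $X$. Let $J$ be the duality mapping of $Y$ associated with a gauge $h$, that is, an increasing homeomorphism of $\mathbb R_+$. The Yosida regularization $M_t:=(M^{-1}+tJ^{-1})^{-1}$ is everywhere defined, single-valued and maximal monotone [24], hence demicontinuous. Put

$$R_t:=M_t+\kappa tJ,$$

where $\kappa=1$; when $A$ is continuous, we also allow $\kappa=0$. For continuous $A$, the *variational composition* [22] is the strong lower limit $(A^TMA)_v:=\liminf_{t\to0}A^TM_tA$.

**Proposition 2** *Suppose $M(Ax_0)$ meets $\mathrm D(A^T)$ for some $x_0\in\mathrm D(A)$, and suppose any two attainable triples $(x,x^*,\ell)$, $(w,w^*,\ell')$ satisfy*

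$$\langle x^*,w\rangle+\langle w^*,x\rangle\le\ell+\ell'.\tag{3}$$

*Then $S:=(A^TMA)_{rel}$ is maximal monotone and is the strong graph limit of $A^TR_tA$ as $t\to0$. If $A$ is continuous, then $S=(A^TMA)_{fuz}=(A^TMA)_{nat}=(A^TMA)_v$.*

Proof. By (3), $S\subset S^0$. Let $(w,w^*)\in S^0$ and $0<t\le1$. On $\mathrm D(A)$ with its graph norm, the operator $J_X(\cdot-w)+A^TR_tA$ is monotone, demicontinuous and coercive. The Browder–Minty theorem [28] gives $x_t\in\mathrm D(A)$ such that $z_t^*:=R_tAx_t$ belongs to $\mathrm D(A^T)$ and

$$x_t^*:=A^Tz_t^*=w^*-J_X(x_t-w).$$

Set $y_t^*:=M_tAx_t$ and $y_t:=Ax_t-tJ^{-1}y_t^*$, so that $(y_t,y_t^*)\in M$. Set also

$$\Delta_t:=t\|y_t^*\|h^{-1}(\|y_t^*\|)+\kappa t\|Ax_t\|h(\|Ax_t\|),\qquad \gamma_t:=\|x_t-w\|^2+\Delta_t .$$

For every $\varepsilon>0$ we have

$$d_t:=\|y_t-Ax_t\|+\|y_t^*-z_t^*\|\le\varepsilon\Delta_t+t\big(h^{-1}(1/\varepsilon)+h(1/\varepsilon)\big).\tag{4}$$

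Since $\langle x_t^*,x_t\rangle=\langle y_t^*,y_t\rangle+\Delta_t$,

$$\langle y_t^*,y_t\rangle=\langle w^*,x_t\rangle+\langle x_t^*,w\rangle-\langle w^*,w\rangle-\gamma_t.\tag{5}$$

Comparing $(y_t,y_t^*)$ with $(Ax_0,y_0^*)\in M$, where $y_0^*\in\mathrm D(A^T)$, gives $\langle y_t^*,y_t\rangle\ge-C(1+\|x_t-w\|+d_t)$. By (4) and (5), $\gamma_t$ is bounded and $d_t\to0$.

Take any sequence $t\to0$ along which $x_t\rightharpoonup x$, $x_t^*\rightharpoonup x^*$ and $\gamma_t\to\gamma$. By (5), the triple $(x,x^*,\ell)$ is attainable, with

$$\ell:=\langle x^*,x\rangle-\langle x^*-w^*,x-w\rangle-\gamma .$$

Both $\|x-w\|^2$ and $\|x^*-w^*\|^2$ are at most $\gamma$. Hence $\ell\le\langle x^*,x\rangle$ and $(x,x^*)\in S$. On the other hand, (3) applied to this triple twice gives $\ell\ge\langle x^*,x\rangle$. Therefore

$$\gamma=-\langle x^*-w^*,x-w\rangle\le0.$$

It follows that $\gamma_t\to0$, that $(x_t,x_t^*)\to(w,w^*)$ strongly, and that $(w,w^*)\in S$. Thus $S=S^0\subset\liminf A^TR_tA$. As the operators $A^TR_tA$ are monotone, their strong upper limit is contained in $S^0=S$.

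If $A$ is continuous, take $\kappa=0$. Then $\|y_t^*\|\,\|y_t-Ax_t\|=\Delta_t\to0$, so $S\subset(A^TMA)_{fuz}$, and (2) concludes the proof. □

## 3 Natural composition and natural sum of equivariant operators

Let $G$ be a compact group, with Haar probability measure $dg$ and strongly continuous linear representations on $X$ and $Y$. It acts on the duals by $gy^*:=y^*\circ g^{-1}$. The norms need not be invariant. We assume that $A$ and $M$ are *equivariant*, which means that their graphs are invariant. We denote by $Y^G$ the space of fixed vectors and make two assumptions.

**(H1)** Each irreducible representation of $G$ has finite multiplicity in $Y$. In particular $\dim Y^G<\infty$.

**(H2)** For some $x_0\in\mathrm D(A)$, the point $Ax_0$ belongs to $\mathrm D(M)$ and to the relative interior of $Y^G\cap\overline{\mathrm{co}}\,\mathrm D(M)$.

For instance, (H1) holds in the spaces $L^p(G/H;\mathbb R^d)$, where $H$ is a closed subgroup and $1<p<\infty$.

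Call *kernel* a nonnegative function $k$ on $G$ which has mean $1$, satisfies $k(g^{-1})=k(g)$, and is a finite sum of matrix coefficients of finite dimensional representations. Write $Kv:=\int k(g)\,gv\,dg$, both on $X$ and on $Y$, and write $P$ for $K$ when $k=1$. By the Peter–Weyl theorem there is a net of kernels for which $K\to I$ strongly on $X$. Under (H1), $K$ has finite rank on $Y$.

Integrating $\langle y^*-gv^*,y-gv\rangle\ge0$ against $k$ yields

$$\langle y^*,Kv\rangle+\langle v^*,Ky\rangle\le\langle y^*,y\rangle+\langle v^*,v\rangle\qquad\text{for }(y,y^*),(v,v^*)\in M.\tag{6}$$

If $Y^G=\{0\}$, then (6) with $K=P$ and $(y,y^*)=(v,v^*)$ shows that $(0,0)\in M^0=M$. So (H2) is automatic in that case.

**Lemma 3** *Under (H1), $K(X)\subset\mathrm D(A)$, and $AK$ is a continuous operator of finite rank which extends $KA$.*

Proof. Since the graph of $A$ is closed and invariant, $AKx=KAx$ for $x\in\mathrm D(A)$. For $z^*\in\mathrm D(A^T)$, the function $x\mapsto\langle z^*,KAx\rangle=\langle A^Tz^*,Kx\rangle$ is continuous for the norm of $X$. Finitely many such $z^*$ provide coordinates on $K(Y)$, so $KA$ is continuous for that norm. We conclude by the density of $\mathrm D(A)$ and the closedness of $A$. □

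**Theorem 4** *Let $A$ and $M$ be equivariant and satisfy (H1) and (H2). Then $(A^TMA)_{rel}$ is maximal monotone. It is the graph limit of $A^TR_tA$, for every choice of the norm and the gauge in section 2. If $A$ is continuous, it coincides with the natural, fuzzy and variational compositions.*

Proof. We check the assumptions of Proposition 2. The set $M(Ax_0)$ is closed, convex and invariant, so it contains $P^Ty^*$ for each of its elements $y^*$. By Lemma 3, $P^Ty^*\in\mathrm D(A^T)$. It remains to prove (3).

Fix a kernel. Let $Z$ be the closed linear span of $\mathrm D(M)$ and of the range of $A$. The space $W:=K(Z)$ is finite dimensional and contains $AK(X)$. For nets as in Definition 1, Lemma 3 gives

$$Ky_i\to AKx\ \text{ in }W,\qquad \langle y_i^*,AKw\rangle\to\langle x^*,Kw\rangle\ \text{ for all }w\in X.\tag{7}$$

We claim that the norms $r_i$ of the restrictions $y_i^*|_W$ are eventually bounded. Otherwise, along a subnet, $r_i\to\infty$ and $r_i^{-1}y_i^*|_W$ tends to some $\theta\in W^*\setminus\{0\}$. Then $\Lambda:=\theta\circ K$ is a nonzero element of $Z^*$. By (7), it vanishes on the range of $A$. Dividing (6), written for $(y,y^*)=(y_i,y_i^*)$, by $r_i$ shows that $\Lambda\le0$ on $\mathrm D(M)$.

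On the convex set $Y^G\cap\overline{\mathrm{co}}\,\mathrm D(M)$, the functional $\Lambda$ thus attains its maximum $0$ at the relative interior point $Ax_0$. Hence it vanishes on this set. Now let $v\in\mathrm D(M)$. The function $g\mapsto\Lambda(gv)$ is continuous and nonpositive, and its mean is $\Lambda(Pv)=0$. So $\Lambda(v)=0$. Thus $\Lambda=0$ on $Z$, a contradiction which proves the claim.

Let $(w,w^*,\ell')$ be another attainable triple, with associated net $(v_j,v_j^*)\in M$. By the claim and (7), along the product net,

$$\langle y_i^*,Kv_j\rangle=\langle y_i^*,Kv_j-AKw\rangle+\langle y_i^*,AKw\rangle\to\langle x^*,Kw\rangle .$$

Likewise $\langle v_j^*,Ky_i\rangle\to\langle w^*,Kx\rangle$. Hence (6) gives $\langle x^*,Kw\rangle+\langle w^*,Kx\rangle\le\ell+\ell'$. Letting $K\to I$, we get (3). □

**Corollary 5** *Let $M,N:X\rightrightarrows X^*$ be equivariant maximal monotone operators, and let $G$ have finite multiplicities in $X$. Suppose that some point of $\mathrm D(M)\cap\mathrm D(N)$ lies in the relative interiors of both $X^G\cap\overline{\mathrm{co}}\,\mathrm D(M)$ and $X^G\cap\overline{\mathrm{co}}\,\mathrm D(N)$. This always holds if $X^G=\{0\}$. Then the natural and fuzzy sums of [23] and the variational sum of [2], [25] coincide and are maximal monotone. In particular, the variational sum does not depend on the duality mapping.*

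Proof. The natural sum is the natural composition of $M\times N$ with the diagonal map. The proof of Theorem 4 shows that (3) holds for this composition.

The variational sum is the lower limit of $M_s+N_t$ as $(s,t)\to0$, with $s,t\ge0$ and $s+t>0$, where $M_0:=M$ and $N_0:=N$. The inclusion $w^*\in J_X(x-w)+M_sx+N_tx$ is solvable by Rockafellar's theorem [26]. Let $u^*\in M_sx$ and $v^*\in N_tx$ be the corresponding elements. The proof of Proposition 2 applies unchanged, with

$$\Delta:=s\|u^*\|h^{-1}(\|u^*\|)+t\|v^*\|h^{-1}(\|v^*\|).$$

The relation $\Delta\to0$ is the condition which defines the fuzzy sum. □

## 4 Periodic systems

**Definition 6** *A law is a maximal monotone graph $a$ in $\mathbb R^d\times\mathbb R^d$ with $0\in\operatorname{int}\mathrm D(a)$ and $0\in a(0)$. A map $b:\mathbb R^d\to\mathbb R^d$ is regular if it is Lipschitz and strongly monotone. A regularization of $a$ is a sequence $(a_k)$ of regular maps such that each point of $a$ is the limit of a sequence of points of the graphs of the $a_k$.*

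The condition $0\in a(0)$ is only a normalization. Subtracting a constant from $a$ and from the $a_k$ shifts all the operators below by the same constant.

One family of regular maps will play a special role (compare [16], [7]). For $0<t<1$, let

$$b_t:=\{(e+t\sigma,\ \sigma+te):(e,\sigma)\in a\}=tI+(1-t^2)(a^{-1}+tI)^{-1}.$$

These maps are regular, vanish at $0$, and give a regularization of $a$ as $t\to0$. For $\xi=e+t\sigma$ with $(e,\sigma)\in a$, we have $e\cdot\sigma\geq0$ and

$$b_t(\xi)\cdot\xi=(1+t^2)\,e\cdot\sigma+t|e|^2+t|\sigma|^2.\tag{8}$$

We shall also use the Fitzpatrick function

$$\varphi(e,\tau):=\sup_{(\xi,\zeta)\in a}(\xi\cdot\tau+\zeta\cdot e-\xi\cdot\zeta).$$

It is lower semicontinuous and satisfies $\varphi(e,\tau)\ge e\cdot\tau$, with equality exactly on $a$ [12].

**Lemma 7** *Let $(a_k)$ be a regularization of a law $a$. There are $c,C>0$ such that, for large $k$, every $e\in L^2$ and every bounded $\psi\ge0$ on a finite measure space,*

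$$c\Big|\int\psi\,a_k(e)\Big|\le\int\psi\,a_k(e)\cdot e+C\Big|\int\psi e\Big|+C\int\psi .$$

*In particular $(a_k(0))$ is bounded. Moreover $c|\zeta|\le\xi\cdot\zeta+C|\xi|+C$ on $a$.*

Proof. Choose finitely many $(\xi^j,\zeta^j)\in a$ such that $0$ is interior to the convex hull of the $\xi^j$. Approximate them by $(\xi_k^j,\zeta_k^j)\in a_k$. Integrate $\psi\,(a_k(e)-\zeta_k^j)\cdot(e-\xi_k^j)\ge0$ and take the maximum over $j$. The last assertion is obtained in the same way. □

Let $L$ be a differential operator of order at most $r$ with constant real coefficients, mapping $\mathbb R^l$-valued functions on the torus $\mathbb T^n$ to $\mathbb R^d$-valued ones. Let $L^T$ be its formal adjoint. No ellipticity is required. Take for $X,Y$ the corresponding $L^2$ spaces, for $A$ the operator $L$ with its maximal domain, and for $M$ the Nemytskii operator of a law $a$.

The translations of the torus satisfy (H1). They also satisfy (H2) with $x_0=0$, since $Y^G$ consists of the constants. By Theorem 4,

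$$\mathcal A_a:=(A^TMA)_{rel}$$

is maximal monotone. For a regular map $b$, we write $\mathcal A_b$ for the classical maximal monotone operator $A^Tb(A\,\cdot)$. Part (b) below shows that the two notations agree.

**Theorem 8** *Let $a$ be a law.*

*(a) For $u,F\in L^2$, one has $F\in\mathcal A_au$ iff there are distributions $\tau$ and $m$ on $\mathbb T^n$ such that*

$$L^T\tau=F,\qquad m(1)\le\langle F,u\rangle,\qquad m-\xi\cdot\tau-\zeta\cdot Lu+\xi\cdot\zeta\ge0\ \text{ for all }(\xi,\zeta)\in a.\tag{9}$$

*(b) For every regularization $(a_k)$ of $a$ and every $f\in L^2$, $(I+\mathcal A_{a_k})^{-1}f\to(I+\mathcal A_a)^{-1}f$ strongly in $L^2$.*

Proof. Let $\mathcal B$ be the set of pairs $(u,F)$ for which (9) can be satisfied, and let $(u,F)\in\mathcal B$. Denote convolution with a standard mollifier by a subscript $\varepsilon$. Then $\varphi(Lu_\varepsilon,\tau_\varepsilon)\le m_\varepsilon$ pointwise, so that

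$$\langle F_\varepsilon,u_\varepsilon\rangle\le\int\varphi(Lu_\varepsilon,\tau_\varepsilon)\le m(1)\le\langle F,u\rangle.\tag{10}$$

In particular $m(1)=\langle F,u\rangle$.

Let $(w,w^*)\in\mathcal A_a$, with associated net $(y_i,y_i^*)\in M$. By (10) and the definition of $\varphi$,

$$\langle\tau_\varepsilon,y_i\rangle+\langle y_i^*,Lu_\varepsilon\rangle-\langle y_i^*,y_i\rangle\le\langle F,u\rangle .$$

Passing to the limit in $i$, and then in $\varepsilon$, gives $\langle F-w^*,u-w\rangle\ge0$. By maximality, $\mathcal B\subset\mathcal A_a$.

Now let $u_k:=(I+\mathcal A_{a_k})^{-1}f$, $\tau_k:=a_k(Lu_k)$ and $m_k:=\tau_k\cdot Lu_k$. We have $\int m_k=\langle f-u_k,u_k\rangle$, and the function $m_k-a_k(0)\cdot Lu_k$ is nonnegative. Therefore $(u_k)$ is bounded in $L^2$, and that nonnegative function is bounded in $L^1$. Hence $(m_k)$ is bounded in the dual of $C^r$. By Lemma 7 the same is true of $(\tau_k)$, since any test function is the difference of a nonnegative one and a constant.

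Along a subsequence, $(u_k,\tau_k,m_k)$ converges weakly to some $(u,\tau,m)$. Put $F:=f-u$. Then $L^T\tau=F$ and

$$m(1)=\lim\langle f-u_k,u_k\rangle\le\langle F,u\rangle.$$

The last condition in (9) is the limit of the inequalities $(\tau_k-\zeta_k)\cdot(Lu_k-\xi_k)\ge0$, where $(\xi_k,\zeta_k)\in a_k$ tends to $(\xi,\zeta)$. So $(u,F)\in\mathcal B\subset\mathcal A_a$, that is, $u=(I+\mathcal A_a)^{-1}f$.

The equality $m(1)=\langle F,u\rangle$ gives $\|u_k\|\to\|u\|$, which proves (b). Finally $I+\mathcal B$ is onto and $\mathcal B\subset\mathcal A_a$, so $\mathcal B=\mathcal A_a$. □

## 5 The Dirichlet problem

From now on, in the Dirichlet problem, $u$ is scalar and $a$ is a law on $\mathbb R^n$. Functions on $\Omega$ are extended by $0$.

**Definition 9** *A bounded Lipschitz open set $\Omega\subset\mathbb R^n$ has no re-entrant point if, for each $x\in\partial\Omega$, there is a unit vector $n_x$ such that*

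$$\limsup_{y\in\overline\Omega,\ y\to x}\ \frac{n_x\cdot(y-x)}{|y-x|}\le0 .$$

Bounded $C^1$ domains and bounded convex domains have this property.

We need a version of (9) which is localized in the values of $u$. Let $\lambda=(\lambda_x)_{x\in\mathbb R^n}$ be a measurable family of probability measures on a bounded interval, with $\lambda_x=\delta_0$ for $x\notin\Omega$. For a test function $\psi(x,s)$ on $\mathbb R^n\times\mathbb R$, put

$$\lambda(\psi):=\iint\psi\,d\lambda_x\,dx,\qquad E(\psi):=-\lambda(\nabla_x\Psi),\quad\text{where }\Psi(x,s):=\int_0^s\psi(x,r)\,dr .$$

If $\lambda_x=\delta_{u(x)}$ with $u\in H_0^1(\Omega)$, then $E(\psi)=\int\psi(x,u)\nabla u$.

**Definition 10** *Let $f\in L^\infty(\Omega)$. The family $\lambda$ is a kinetic solution of (1) if there are compactly supported distributions $m$ and $T=(T_1,\dots,T_n)$ on $\mathbb R^n\times\mathbb R$ such that*

$$m(\partial_s\Phi)+T(\nabla_x\Phi)=\lambda\big((f-s)\Phi\big)\tag{11}$$

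*for every smooth $\Phi$ with $\Phi(x,0)=0$ for $x\notin\Omega$, and*

$$m-\xi\cdot T-\zeta\cdot E+(\xi\cdot\zeta)\,\lambda\ge0\qquad\text{for all }(\xi,\zeta)\in a.\tag{12}$$

*A function $u$ is a kinetic solution if $(\delta_{u(x)})$ is one.*

Here $T(\nabla_x\Phi)$ stands for $\sum_i T_i(\partial_{x_i}\Phi)$. For a regular map $b$, let $\mathcal A_b$ now denote the realization in $L^2(\Omega)$ of $-\operatorname{div}b(\nabla u)$, $u\in H_0^1(\Omega)$.

**Theorem 11** *Let $a$ be a law, and let $\Omega$ be a bounded Lipschitz open set with no re-entrant point.*

*(a) For each $f\in L^\infty(\Omega)$ there is exactly one kinetic solution, and it is a function.*

*(b) There is a maximal monotone operator $\mathcal A_a$ in $L^2(\Omega)$ such that, for every regularization $(a_k)$ of $a$ and every $f\in L^2(\Omega)$,*

$$(I+\mathcal A_{a_k})^{-1}f\to(I+\mathcal A_a)^{-1}f\quad\text{strongly in }L^2(\Omega).$$

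*For bounded $f$, this limit is the kinetic solution.*

The proof requires four lemmas. The first one gives existence.

**Lemma 12** *Let $f\in L^\infty(\Omega)$ and $v_k:=(I+\mathcal A_{a_k})^{-1}f$. Every Young measure generated by a subsequence of $(v_k)$ is a kinetic solution.*

Proof. The maximum principle gives $|v_k|\le\|f\|_\infty$. Put $\tau_k:=a_k(\nabla v_k)$, and define $E_k(\psi)$, $T_k(\psi)$, $m_k(\psi)$ as the integrals over $\Omega$ of $\psi(x,v_k)$ against $\nabla v_k$, $\tau_k$, $\tau_k\cdot\nabla v_k$ respectively. These distributions are supported in a fixed compact set.

Since $E_k(\psi)=-\int\nabla_x\Psi(x,v_k)$, the sequence $(E_k)$ is bounded in the dual of $C^1$ and converges to $E$ along the given subsequence. The measures $m_k-a_k(0)\cdot E_k$ are positive, with bounded mass $\int(f-v_k)v_k$. So $(m_k)$ is bounded in the dual of $C^1$, and so is $(T_k)$, by Lemma 7. Let $(m,T)$ be the limit of a further subsequence.

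Testing the equation with $\Phi(x,v_k)\in H_0^1(\Omega)$ gives (11) in the limit. To get (12), take $\psi\ge0$ and $(\xi_k,\zeta_k)\in a_k$ tending to $(\xi,\zeta)$. Pass to the limit in

$$\int_\Omega\psi(x,v_k)(\tau_k-\zeta_k)\cdot(\nabla v_k-\xi_k)\ge0,$$

and add the nonnegative term $(\xi\cdot\zeta)\int_{\mathbb R^n\setminus\Omega}\psi(x,0)\,dx$. □

In the next two lemmas, $b$ is a regular map with $b(0)=0$. Let $\mathcal H$ be the space of continuous, compactly supported functions in $H^1(\mathbb R^n)$. For $w\in\mathcal H$, put

$$\mathcal Lw:=w-\operatorname{div}b(\nabla w)\quad\text{in }\mathcal D'(\mathbb R^n).$$

By mollification, an inequality between $\mathcal Lw$ and a measure can be tested with nonnegative elements of $\mathcal H$. When $\mathcal Lw$ is a measure, its total mass is $\int w$. The following form of Kato's inequality is classical.

**Lemma 13** *If $w_0,\dots,w_N\in\mathcal H$ satisfy $\mathcal Lw_j\ge\vartheta$ for the same finite signed measure $\vartheta$, then $\mathcal L(\min_jw_j)\ge\vartheta$.*

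Proof. It suffices to treat $N=1$. Let $\phi\ge0$ be a test function and $\chi:=\min(1,(w_1-w_0)^+/\varepsilon)$. Test the two inequalities with $\phi\chi$ and $\phi(1-\chi)$ respectively, and add. The term $\phi\,(b(\nabla w_0)-b(\nabla w_1))\cdot\nabla\chi$ is nonpositive and can be dropped. Then let $\varepsilon\to0$. □

Given $h=(h_1,\dots,h_N)\in(\mathbb R^n)^N$ with $N\geq1$, put $h_0:=0$, $\Omega_j:=\Omega+h_j$ and

$$K:=\bigcap_{j=0}^N\overline\Omega_j,\qquad U:=\bigcup_{j=0}^N\Omega_j,\qquad O_j:=\mathbb R^n\setminus\bigcup_{i\ne j}\overline\Omega_i .$$

Let $B(h)$ be the set of $x\in\partial\Omega$ such that either $x+h_j\in K$ for at least two indices $j$, or $x+h_j\in O_j$ for no index $j$. The set $\{(x,h):x\in B(h)\}$ is closed.

The next lemma is the key step. Its estimate involves $b$ only through a measure whose mass is bounded independently of $b$.

**Lemma 14** *Let $f\in L^\infty(\Omega)$ and $u:=(I+\mathcal A_b)^{-1}f$. There is a positive measure $\nu$ on $\partial\Omega$, of mass at most $\|f\|_1$, with the following property. For every $h$, the function*

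$$w:=\min_{0\le j\le N}u(\cdot-h_j)$$

*belongs to $\mathcal H$ and is nonpositive outside $K$. Moreover, there is a positive measure $\mu$ such that $\mathcal Lw\le f+\mu$ in $U$ and*

$$\|\mu\|+\|u-w\|_1\le\sum_j\|f-f(\cdot-h_j)\|_1+N\,\nu(B(h)).\tag{13}$$

Proof. One can write $b(\nabla u)$ as the product of a bounded, measurable, uniformly elliptic matrix with $\nabla u$. So $u\in\mathcal H$, by the De Giorgi–Nash theorem up to the boundary [15, Section 8.10].

Test the equation with $\phi\min(1,u^\pm/\varepsilon)$, where $\phi\geq0$ is a test function on $\mathbb R^n$, and let $\varepsilon\to0$. This gives

$$\mathcal L(u^+)\le f^+,\qquad \mathcal L(u\wedge0)\ge f\wedge0\qquad\text{on }\mathbb R^n.$$

Therefore $\nu^+:=-\mathcal L(u^+)|_{\partial\Omega}$ and $\nu^-:=\mathcal L(u\wedge0)|_{\partial\Omega}$ are positive measures, with masses at most $\|f^+\|_1$ and $\|f^-\|_1$. Put $\nu:=\nu^++\nu^-$. Since $\mathcal Lu=\mathcal L(u^+)+\mathcal L(u\wedge0)$, we have

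$$\mathcal Lu=f-\nu^++\nu^-,\qquad \int u=\int f-\|\nu^+\|+\|\nu^-\|.\tag{14}$$

Denote translates by $h_j$ with a subscript $j$, and put

$$g:=\min_jf_j,\qquad\alpha:=\sum_j\nu_j^+|_K,\qquad\beta:=\sum_j\nu_j^-|_{O_j}.$$

We claim that $\mu:=\mathcal Lw-g+\alpha-\beta$ is a positive measure. By Lemma 13, $\mathcal Lw\ge g-\sum_j\nu_j^+$. Hence $\mu$ is a measure, and it is positive on $K$, a set which $\beta$ does not charge.

At each point outside $K$, some $u_i$ and some $f_i$ vanish. On that open set we thus have $w=\min_j(u_j\wedge0)$ and $g=g\wedge0$. Lemma 13, applied to the functions $u_j\wedge0$, gives $\mathcal Lw-g\ge0$ outside $K$. Furthermore $w=u_j\wedge0$ in the open set $O_j$, so $\mathcal Lw-g$ coincides with $\nu_j^-$ on $O_j\cap\partial\Omega_j$. These sets are pairwise disjoint, and the claim follows.

They are also disjoint from $U$. Since $g\le f$, we get $\mathcal Lw\le f+\mu$ in $U$.

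Now compute the total mass of $\mu$, using (14) and $w\le u$:

$$\|\mu\|+\|u-w\|_1=\int(f-g)+\big(\|\alpha\|-\|\nu^+\|\big)+\big(\|\nu^-\|-\|\beta\|\big).$$

By the definition of $B(h)$,

$$\|\alpha\|=\int\#\{j:x+h_j\in K\}\,d\nu^+(x)\le\|\nu^+\|+N\nu^+(B(h)),$$

$$\|\beta\|=\int\#\{j:x+h_j\in O_j\}\,d\nu^-(x)\ge\|\nu^-\|-\nu^-(B(h)).$$

This proves (13). □

The absence of re-entrant points is used only in the following lemma.

**Lemma 15** *There is an integer $N$, depending only on $\Omega$, with the following property. For every finite positive measure $\bar\nu$ on $\partial\Omega$ and every $\varepsilon>0$, there is $h\in(\mathbb R^n)^N$ such that*

$$|h|\le\varepsilon,\qquad K\subset\Omega,\qquad\overline\Omega\subset U,\qquad\bar\nu(B(h))\le\varepsilon.$$

Proof. Since $\Omega$ is Lipschitz, there are $\delta_0>0$, a finite cover $(\Gamma_l)$ of $\partial\Omega$, and nonempty bounded open sets $V_l\subset\mathbb R^n$ such that

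$$x+\delta v\notin\overline\Omega,\quad x-\delta v\in\Omega\qquad\text{for }x\in\Gamma_l,\ v\in V_l,\ 0<\delta<\delta_0.$$

Let $V:=\prod_lV_l\times\prod_l(-V_l)\subset(\mathbb R^n)^N$. Take $h=\delta v$ with $v\in V$ and $0<\delta<\delta_0$. Each point of $\partial\Omega$ then lies in some $\Omega_j$ and outside some $\overline\Omega_j$. Hence $K\subset\Omega$ and $\overline\Omega\subset U$.

Fix $x\in\partial\Omega$ and put $v_0:=0$. For almost every $v\in V$, the numbers $n_x\cdot v_j$, $0\le j\le N$, are distinct. If $n_x\cdot v_j>n_x\cdot v_i$, then $x+\delta(v_j-v_i)\notin\overline\Omega$ for small $\delta$; that is, $x+h_j\notin\overline\Omega_i$. So for small $\delta$, the relation $x+h_j\in K$ can hold only for the index minimizing $n_x\cdot v_j$, while $x+h_j\in O_j$ holds for the maximizing index. Thus $x\notin B(\delta v)$ for small $\delta$.

Dominated convergence and Fubini's theorem now give $\int_V\bar\nu(B(\delta v))\,dv\to0$ as $\delta\to0$. This provides the required $h$. □

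**Proof of Theorem 11.** Let $f\in L^\infty(\Omega)$. Choose $t_k\to0$ such that the measures $\nu_k$ given by Lemma 14 for $b=b_{t_k}$ converge weakly* to some $\bar\nu$. Let $u_k$ be the corresponding solutions. Let $\lambda$ be *any* kinetic solution. We shall show that $(u_k)$ converges in $L^1$ and that $\lambda_x=\delta_{(\lim u_k)(x)}$.

*Step 1: approximate subsolutions.* Fix $\varepsilon>0$. By Lemma 15, choose $h$ with $K\subset\Omega$, $\overline\Omega\subset U$ and

$$\sum_j\|f-f(\cdot-h_j)\|_1+N\bar\nu(B(h))<\varepsilon.$$

Since $B(h)$ is closed, $\limsup\nu_k(B(h))\le\bar\nu(B(h))$. For large $k$, Lemma 14 thus gives $w_k\in\mathcal H$ and $\mu_k\ge0$ such that, with $q_k:=b_{t_k}(\nabla w_k)$,

$$w_k\le0\ \text{ outside }K,\qquad w_k-\operatorname{div}q_k\le f+\mu_k\ \text{ in }U,\qquad\|\mu_k\|+\|u_k-w_k\|_1\le\varepsilon.\tag{15}$$

The $w_k$ are uniformly bounded, are supported in a fixed compact set, and satisfy $\int q_k\cdot\nabla w_k\le(N+1)\|f\|_2^2$. Write $\nabla w_k=e_k+t_k\sigma_k$ and $q_k=\sigma_k+t_ke_k$, with $(e_k,\sigma_k)\in a$ almost everywhere. By (8),

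$$e_k\cdot\sigma_k\le q_k\cdot\nabla w_k,\qquad\|\nabla w_k-e_k\|_1+\|q_k-\sigma_k\|_1\to0.\tag{16}$$

*Step 2: doubling of variables.* Let $\rho=\rho_\delta$ be a standard mollifier whose radius $\delta$ is smaller than the distances from $K$ to $\mathbb R^n\setminus\Omega$ and from $\overline\Omega$ to $\mathbb R^n\setminus U$. Let $p$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\eta,\infty)$, where $\eta>0$. For $(x,r)\in\mathbb R^n\times\mathbb R$, consider the functions of $(y,s)$

$$\Phi_{x,r}:=\rho(x-y)\,p(r-s),\qquad\psi_{x,r}:=\rho(x-y)\,p'(r-s)\ge0.$$

The functions

$$P(x,r):=\lambda(\Phi_{x,r}),\qquad Q(x,r):=T(\Phi_{x,r}),\qquad S(x,r):=\lambda\big((f(y)-s)\Phi_{x,r}\big)$$

are smooth, and the definitions give

$$\lambda(\psi_{x,r})=\partial_rP,\qquad E(\psi_{x,r})=-\nabla_xP,\qquad T(\psi_{x,r})=\partial_rQ.$$

From now on we evaluate at $r=w_k(x)$. If $x\in K$, then $\rho(x-y)=0$ for $y\notin\Omega$. If $x\notin K$, then $p(r)=0$. In both cases $\Phi_{x,r}$ is admissible in (11), which reads

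$$m(\psi_{x,r})=-S-\operatorname{div}_xQ .$$

Apply (12) to $\psi_{x,r}$ with $(\xi,\zeta)=(e_k(x),\sigma_k(x))$, and integrate in $x$. The functions $P$, $Q$ and their derivatives are bounded on the relevant compact set. Hence (16) yields

$$\int\big(-S-\operatorname{div}_xQ-\partial_rQ\cdot\nabla w_k\big)+\int q_k\cdot\big(\nabla_xP+\partial_rP\,\nabla w_k\big)\ge o(1)\qquad(k\to\infty).$$

The terms containing $Q$ are minus the divergence of the compactly supported field $Q(x,w_k(x))$, so their integral is zero.

The second integral equals $\int q_k\cdot\nabla\phi_k$, where $\phi_k(x):=P(x,w_k(x))$. We have $\phi_k\in\mathcal H$ and $0\le\phi_k\le1$. If $\operatorname{dist}(x,\Omega)\ge\delta$, then $\phi_k(x)=p(w_k(x))=0$. So $\phi_k$ is supported in $U$, and (15) gives

$$\int S(x,w_k(x))\,dx\le\int(f-w_k)\phi_k+\varepsilon+o(1).$$

Put $\omega(\delta):=\iint\rho(x-y)|f(x)-f(y)|\,dx\,dy$. The last inequality implies

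$$\iiint\rho(x-y)\,p(w_k(x)-s)\,(w_k(x)-s)\,d\lambda_y(s)\,dy\,dx\le\varepsilon+\omega(\delta)+o(1).$$

Take the upper limit in $k$, let $\eta\to0$, and use $\|u_k-w_k\|_1\le\varepsilon$. For all small $\delta$ we obtain

$$\limsup_k\iiint\rho_\delta(x-y)\,(u_k(x)-s)^+\,d\lambda_y(s)\,dy\,dx\le2\varepsilon+\omega(\delta).$$

*Step 3: conclusion.* Replace $a$ by $\xi\mapsto-a(-\xi)$, $f$ by $-f$ and $s$ by $-s$. This transforms kinetic solutions into kinetic solutions, changes $u_k$ into $-u_k$, and leaves $\nu_k$ unchanged. So the same estimate holds for $(s-u_k(x))^+$. Since $\omega(\delta)\to0$ and $\varepsilon$ is arbitrary,

$$\lim_{\delta\to0}\ \limsup_k\iiint\rho_\delta(x-y)\,|u_k(x)-s|\,d\lambda_y(s)\,dy\,dx=0.\tag{17}$$

Let $u(y):=\int s\,d\lambda_y(s)$. By Jensen's inequality, the integral in (17) is at least $\|u_k-\rho_\delta*u\|_1$. Hence $u_k\to u$ in $L^1$. Returning to (17), we find $\iint|u(y)-s|\,d\lambda_y(s)\,dy=0$, that is, $\lambda_y=\delta_{u(y)}$.

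The sequence $(u_k)$ was chosen independently of $\lambda$. Together with Lemma 12, this proves (a). It also proves that $(I+\mathcal A_{a_k})^{-1}f\to u$ in $L^2$ for every regularization, since all the Young measures of this uniformly bounded sequence equal $\delta_u$.

The resolvents are firmly nonexpansive. So the convergence extends by density to all $f\in L^2(\Omega)$, and the limit is a firmly nonexpansive map of $L^2(\Omega)$. By Minty's theorem it is the resolvent of a maximal monotone operator $\mathcal A_a$. □

Brézis' existence and approximation theorems [6, Theorems 3.4 and 3.16] now yield the following consequence.

**Corollary 16** *In the setting of Theorem 8 or of Theorem 11, let $u_0\in\overline{\mathrm D(\mathcal A_a)}$ and $F\in L^1(0,\theta;L^2)$. The problem $u'+\mathcal A_au\ni F$, $u(0)=u_0$, has a unique weak solution in the sense of [6]. For every regularization $(a_k)$ of $a$, it is the limit in $C([0,\theta];L^2)$ of the solutions associated with $a_k$, provided their initial data converge to $u_0$.*

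## 6 Comparisons with other notions

We first check that the usual weak solutions are recovered.

**Proposition 17** *Let $1\le p<\infty$, with conjugate exponent $p'$.*

*(a) On the torus, let $u\in L^2$, $Lu\in L^p$, $\tau\in L^{p'}$, $\tau\in a(Lu)$ a.e., and $F:=L^T\tau\in L^2$. Then $F\in\mathcal A_au$.*

*(b) For $f\in L^\infty(\Omega)$, every bounded weak solution of (1) with $u\in W_0^{1,p}(\Omega)$ and $\tau\in L^{p'}$ is a kinetic solution.*

Proof. For (a), take $m:=\tau\cdot Lu$ in (9); mollification shows that $m(1)=\langle F,u\rangle$. For (b), take $T(\psi):=\int_\Omega\psi(x,u)\tau$ and $m(\psi):=\int_\Omega\psi(x,u)\,\tau\cdot\nabla u$, and test the equation with $\Phi(x,u)$. □

Conversely, a very weak coercivity ensures that the law holds almost everywhere. It is satisfied by the total variation operator, the minimal surface operator, and every law with bounded domain. In part (b) we identify $\lambda=(\delta_{u(x)})$ with the Lebesgue measure lifted to the graph of $u$. The localization in the proof is a variant of the truncation argument of [4].

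**Proposition 18** *Suppose that $\xi\cdot\zeta\ge c|\xi|-C$ on $a$, for some $c,C>0$.*

*(a) On the torus, if $F\in\mathcal A_au$, then $Lu$ is a measure and $\tau$ can be chosen to be a measure in (9). The densities $e,\sigma$ of their absolutely continuous parts satisfy $\sigma\in a(e)$ a.e.*

*(b) In Theorem 11(a), $u\in BV(\mathbb R^n)$ and $T$ can be chosen to be a measure. Its projection $\overline T$ on $\mathbb R^n$ satisfies $u-\operatorname{div}\overline T=f$ in $\Omega$. The density $\sigma$ of the part of $T$ which is absolutely continuous with respect to $\lambda$ satisfies $\sigma\in a(\nabla u)$ a.e. in $\Omega$, where $\nabla u$ is the approximate gradient.*

Proof. By Lemma 7, $|\xi|+|\zeta|\le C'(1+\xi\cdot\zeta)$ on $a$. Use the regularization $(b_t)$. By (8), the gradients (or the $Lu_t$), the fluxes and the energy densities are bounded in $L^1$. So all the limits are measures.

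(a) By (10), the integral of the nonnegative function $\varphi(Lu_\varepsilon,\tau_\varepsilon)-Lu_\varepsilon\cdot\tau_\varepsilon$ tends to $0$. Since $(Lu_\varepsilon,\tau_\varepsilon)\to(e,\sigma)$ a.e., Fatou's lemma gives $\varphi(e,\sigma)=e\cdot\sigma$ a.e.

(b) The equation for $\overline T$ is (11) with $\Phi$ independent of $s$. Let $w\in C^1(\mathbb R^n)$ and $\phi\in C_c^\infty(\Omega)$, and let $\Theta$ be smooth with $\Theta'\in C_c^\infty(\mathbb R)$ and $\Theta'(0)=1$. Since $m$, $T$, $E$ are measures, we may insert

$$\Phi(x,s):=\eta\,\phi(x)\,\Theta\big((s-w(x))/\eta\big)$$

into (11) and into the identity $E(\partial_s\Phi)+\lambda(\nabla_x\Phi)=0$. Letting $\eta\to0$, we find that $m=\nabla w\cdot T$ and $E=\nabla w\,\lambda$ on the graph of $w$ over $\Omega$.

Now take densities with respect to $\lambda$ in (12), for a countable dense set of $(\xi,\zeta)\in a$. We get $(\sigma-\zeta)\cdot(\nabla w-\xi)\ge0$ a.e. on $\{u=w\}\cap\Omega$. By maximality, $\sigma\in a(\nabla u)$ a.e. on that set. Such sets cover $\Omega$ up to sets of arbitrarily small measure [11, Section 6.6]. □

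We end with three examples concerning the assumptions.

**Example.** *Assumption (H1) cannot be dropped.* Let $X:=L^2(0,1)$, $Y:=X\times X$, $Au:=(u,u')$ on $H_0^1(0,1)$, and $M(y_1,y_2):=\frac12(y_2,-y_1)$. These operators are equivariant under $G=\{\pm I\}$, and (H2) holds.

Let $u\in H^1(0,1)$ with $|u(0)|=|u(1)|$. Let $\chi_k\in C_c^\infty(0,1)$ satisfy $0\le\chi_k\le1$ and $\chi_k\to1$ pointwise. Put $x_k:=\chi_ku$, $y_k:=(2u-x_k,x_k')$ and $y_k^*:=My_k$. Then

$$A^Ty_k^*=u',\qquad\|y_k-Ax_k\|\to0,\qquad\langle y_k^*,y_k\rangle=0=\langle u',u\rangle .$$

So $(u,u')\in(A^TMA)_{nat}$. The choices $u(x)=1$ and $u(x)=2x-1$ show that this natural composition is not monotone. □

**Example.** *The condition $0\in\operatorname{int}\mathrm D(a)$ cannot be dropped.* Let $R$ be the rotation of $\mathbb R^2$ through a right angle. The regular maps $kI$ and $I+kR$ both converge to the graph $\{0\}\times\mathbb R^2$. The associated operators are $-k\Delta$ and $-\Delta$, whose resolvents have different limits. □

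**Example.** *Some condition on $\Omega$ is necessary, even for $a=I$.* Let $n\ge2$. Let $\Omega$ be a ball $B$ minus a compact subset $Z$ which has positive $H^1$-capacity and zero $(n-1)$-dimensional measure. Let $f=1$, and let $u_B$ be the solution of $u-\Delta u=1$ in $H_0^1(B)$. The regularization $a_k=I$ gives a solution different from $u_B$, since $u_B>0$ on $Z$.

Now let $j_k$ be the Lipschitz convex function, vanishing at $0$, whose gradient is the projection onto the ball of radius $k$. For large $k$, $u_B$ minimizes

$$\mathcal J_k(u):=\int\Big(j_k(\nabla u)+\tfrac12u^2-u\Big)$$

on $H_0^1(B)$. Since $Z$ has zero $W^{1,1}$-capacity, $u_B$ is a limit in $W^{1,1}\cap L^2$ of elements of $C_c^\infty(\Omega)$. Hence, for small enough $\varepsilon_k\in(0,1/k)$, the solution $u_k\in H_0^1(\Omega)$ associated with $a_k:=\nabla j_k+\varepsilon_kI$ satisfies

$$\tfrac12\|u_k-u_B\|_2^2\le\mathcal J_k(u_k)-\mathcal J_k(u_B)\le1/k .$$

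So this second regularization of $I$ leads to $u_B$. □

Two questions are not settled here. We do not know whether Theorem 11 holds in every Lipschitz domain. Also, in the Dirichlet problem, let $A$ be the gradient on $H_0^1(\Omega)$ and $M$ the Nemytskii operator of $a$. Relation (8) shows that $\mathcal A_a\subset(A^TMA)_{rel}$, but we have proved equality only in the periodic case.

## References

[1] Andreu-Vaillo, F., Caselles, V. and Mazón, J. M., *Parabolic Quasilinear Equations Minimizing Linear Growth Functionals*, Birkhäuser, Basel (2004).

[2] Attouch, H., Baillon, J.-B. and Théra, M., Variational sum of monotone operators, J. Convex Anal. 1 (1994), 1-29.

[3] Beck, L., Bulíček, M., Málek, J. and Süli, E., On the existence of integrable solutions to nonlinear elliptic systems and variational problems with linear growth, arXiv:1601.01907.

[4] Boccardo, L. and Murat, F., Almost everywhere convergence of the gradients of solutions to elliptic and parabolic equations, Nonlinear Anal. 19 (1992), 581-597.

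[5] Bousquet, P., Mariconda, C. and Treu, G., On the Lavrentiev phenomenon for multiple integral scalar variational problems, J. Funct. Anal. 266 (2014), 5921-5954.

[6] Brézis, H., *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam (1973).

[7] Bulíček, M., Málek, J. and Maringová, E., On nonlinear problems of parabolic type with implicit constitutive equations involving flux, arXiv:2009.06917.

[8] Carrillo, J., Entropy solutions for nonlinear degenerate problems, Arch. Ration. Mech. Anal. 147 (1999), 269-361.

[9] Chlebicka, I., Gwiazda, P. and Zatorska-Goldstein, A., Parabolic equation in time and space dependent anisotropic Musielak-Orlicz spaces in absence of Lavrentiev's phenomenon, arXiv:1806.06711.

[10] DiPerna, R. J., Measure-valued solutions to conservation laws, Arch. Ration. Mech. Anal. 88 (1985), 223-270.

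[11] Evans, L. C. and Gariepy, R. F., *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton (1992).

[12] Fitzpatrick, S., Representing monotone operators by convex functions, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988), 59-65.

[13] García, Y. and Lassonde, M., Limits of sequences of maximal monotone operators, arXiv:1101.5574.

[14] Ghoussoub, N., A variational theory for monotone vector fields, arXiv:0804.0230.

[15] Gilbarg, D. and Trudinger, N. S., *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin (1983).

[16] Goebel, R., Self-dual smoothing of convex and saddle functions, J. Convex Anal. 15 (2008), 179-190.

[17] Gossez, J.-P., Nonlinear elliptic boundary value problems for equations with rapidly (or slowly) increasing coefficients, Trans. Amer. Math. Soc. 190 (1974), 163-205.

[18] Koch, L. and Kristensen, J., On the validity of the Euler-Lagrange system without growth assumptions, arXiv:2203.00333.

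[19] Kruzhkov, S. N., First order quasilinear equations in several independent variables, Math. USSR Sb. 10 (1970), 217-243.

[20] Lions, P.-L., Perthame, B. and Tadmor, E., A kinetic formulation of multidimensional scalar conservation laws and related equations, J. Amer. Math. Soc. 7 (1994), 169-191.

[21] Marinelli, C. and Scarpa, L., A note on doubly nonlinear SPDEs with singular drift in divergence form, Rend. Lincei Mat. Appl. 29 (2018), 619-633.

[22] Pennanen, T., Revalski, J. P. and Théra, M., Variational composition of a monotone operator and a linear mapping with applications to elliptic PDEs with singular coefficients, J. Funct. Anal. 198 (2003), 84-105.

[23] Penot, J.-P., Natural closures, natural compositions and natural sums of monotone operators, J. Math. Pures Appl. 89 (2008), 523-537.

[24] Penot, J.-P. and Ratsimahalo, R., On the Yosida regularization of operators, Proc. Roy. Soc. Edinburgh Sect. A 131 (2001), 945-966.

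[25] Revalski, J. P. and Théra, M., Variational and extended sums of monotone operators, Lect. Notes Econ. Math. Syst. 477, Springer, Berlin (1999), 229-246.

[26] Rockafellar, R. T., On the maximality of sums of nonlinear monotone operators, Trans. Amer. Math. Soc. 149 (1970), 75-88.

[27] Świerczewska-Gwiazda, A., Anisotropic parabolic problems with slowly or rapidly growing terms, arXiv:1307.2337.

[28] Zeidler, E., *Nonlinear Functional Analysis and its Applications II/B*, Springer, New York (1990).

[29] Zhikov, V. V., On Lavrentiev's phenomenon, Russian J. Math. Phys. 3 (1995), 249-269.
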